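# Instance-Optimal Confidence Curves for Discarding Hyperparameter Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty-aware hyperparameter optimization (HPO) discards candidates once the rest appear likely to contain the best one. This paper determines how many candidates can be discarded when that promise must actually hold. We construct a confidence curve that uses only Gaussian estimates and their common uncertainty, and that retains the best candidate with the stated probability on every instance. For $n$ candidates drawn from any search space, the number it keeps is within a polylogarithmic factor of the number kept by any rule with the same guarantee. The competing rule may know the true distribution of converged losses, and ours needs only $1+\varepsilon$ times its precision. Some extra precision is necessary: without it, every rule loses a polynomial factor on some search space. Gupta's classical rule loses a polynomial factor even with it. The proof turns a barely successful tailored test into a decisive one by moving the zeros of an entire function.

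## 1 Introduction

HPO for iterative learners saves computation by abandoning candidates before they converge. Successive Halving [1] abandons a fixed fraction in each round. Liu, Zhang, Guan and Shen [2] let uncertainty quantification (UQ) set the number. They estimate each converged loss, attach a Gaussian uncertainty, and compute a *confidence curve*, whose $k$-th value is meant to be the probability that the top $k$ candidates include the best.

The aim is to keep as few candidates as the evidence permits while controlling the risk of losing the best. Their analysis treats the converged losses as fixed unknowns, and in that setting the curve does not control this risk (Proposition 1). We call a rule *honest* if it does. How few candidates can an honest rule keep, and can one rule achieve this on every search space?

One might expect the answer to come from comparing each candidate with the apparent leader. That is far from optimal. The shape of the whole collection of estimates can prove that much better candidates exist, even when the leader is not one of them. The best way to extract such a proof depends on fine features of the unknown distribution of losses.

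We show that two fixed sources of evidence nevertheless suffice on every search space:

- an independent check of the leader;
- counts of the estimates that fall in intervals.

The resulting rule is honest for every $n$ (Theorem 1). It competes with every honest rule tailored to the search space, at every quantile of the number retained (Theorem 2). The small amount of extra training that it uses cannot be removed (Theorem 3).

## 2 Background and Related Work

**Early Stopping.** The scheme of [2] is our starting point, and we use the common-variance Gaussian model of its analysis. Instance optimality has recently been established for a different task, identifying a single best arm by unrestricted sequential sampling [3]. We ask what can be discarded at a given level of uncertainty.

**Subset Selection.** Our honesty requirement is that of Gupta [4], whose rule keeps everything within a fixed margin of the leader. Berger [5] studied minimax subset size. Gupta and Yang [6] studied posterior-probability rules like the one in [2]. Data-dependent refinements include model confidence sets [7] and the argmin inference of Zhang, Lee and Lei [8].

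The closest optimality result we know is that of Kim and Ramdas [9], who attain a locally minimax separation rate by sample splitting. Such a rate is determined up to a constant factor over a class of instances. We compare set sizes on each individual distribution, with a precision factor arbitrarily close to one. We know of no earlier guarantee of this kind.

**Inference About Mixtures.** Both ingredients of our rule have precedents. The leader check uses Gaussian data splitting [10]. Bounding a quantity over all distributions that fit the data goes back at least to Donoho [11], and is used for mixtures in [12, 13]. Ingster [14] and Donoho and Jin [15] showed that signals can be detectable without being individually visible, and Section 4 builds on their examples. The new step is Proposition 2, which shows that these two ingredients capture essentially all the evidence available to any honest rule.

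## 3 Honest UQ-Guided Discarding

### 3.1 Uncertainty and Honesty

Let $\mu_i$ be the negative of the converged loss of candidate $i$, so that larger scores are better. After partial training we observe independent estimates
$$X_i\sim\mathcal N(\mu_i,\sigma^2),\qquad i=1,\dots,n,$$
with $\sigma$ known. We choose units in which our own rule has $\sigma=1$.

Write $\phi_v$ for the $\mathcal N(0,v)$ density, $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$, and for $n\ge3$ put
$$\ell=\log n,\qquad r=\sqrt{\log \ell},\qquad u=1+\varepsilon/2,\qquad v=1+\varepsilon .$$

**Definition 1** (Honesty). *A possibly randomized rule $S(X)\subseteq[n]$ is honest at variance $\sigma^2$ if $\Pr_\mu(i\in S)\ge1-\alpha$ for every $\mu\in\mathbb R^n$ and every $i$ that maximizes $\mu_i$. A bound $L(X)$ is honest if $\Pr_\mu(L\le\max_i\mu_i)\ge1-\alpha$ for every $\mu$.*

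The curve of [2] treats the scores as independent $\mathcal N(X_i,1)$ variables. Its rule keeps the smallest top set that contains their maximizer with probability at least $\tau$.

**Proposition 1.** *Fix $\tau<1$ and let $\mu=(0.9\sqrt\ell,0,\dots,0)$. That rule discards the best candidate with probability tending to one.*

This does not contradict the retention theorem of [2], which assumes a much smaller uncertainty relative to the gaps.

### 3.2 Certifying the Best Score

We compute two lower bounds on $\max_i\mu_i$.

**The leader bound.** Draw independent standard normals $Z_i$ and set
$$U_i=X_i+\sqrt{\varepsilon/2}\,Z_i,\qquad V_i=X_i-\sqrt{2/\varepsilon}\,Z_i .$$
Given $\mu$, the vectors $U$ and $V$ are independent, and $U_i$ has variance $u$. With $J=\arg\max_iU_i$, define
$$L_1=V_J-\sqrt{1+2/\varepsilon}\;z_{\alpha/4}.$$

**The count bound.** Let $N(I)$ be the number of estimates in an interval $I$. For a probability measure $H$, let $\Lambda_H(I)=n\int_I H*\phi_1$. Say that $H$ *fits* if, for every interval $I$,
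$$\bigl|\sqrt{N(I)}-\sqrt{\Lambda_H(I)}\bigr|\le t_n:=\sqrt{\log(8n^3/\alpha)}+\sqrt2 . \tag{3.1}$$
Given the data, these are linear constraints on $H$. Define
$$L_2=\inf\{\theta:\text{some }H\text{ supported on }(-\infty,\theta]\text{ fits}\},$$
with $\inf\emptyset=+\infty$.

### 3.3 Confidence Curve and Discarding Mechanism

Let $\hat L=\max(L_1,L_2)$, and order the estimates as $X_{(1)}\ge\dots\ge X_{(n)}$.

**Definition 2** (Honest confidence curve). *Set $\hat P_k=\Phi(\hat L-X_{(k+1)})-\alpha/2$ for $0\le k<n$, and $\hat P_n=1$.*

We keep the top $k$ candidates for the smallest $k$ with $\hat P_k\ge1-\alpha$. Equivalently,
$$\hat S=\{i:X_i>\hat L-z_{\alpha/2}\}. \tag{3.2}$$

### 3.4 Theoretical Analysis

**Theorem 1** (Honesty). *For every $n\ge3$, both $\hat S$ and $\hat L$ are honest at variance $1$.*

To measure efficiency, suppose that the candidates are sampled independently from a search space. Their scores are then i.i.d. from some distribution $G$. We assume nothing about $G$, and it may depend on $n$.

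**Theorem 2** (Instance optimality). *There is $C=C(\alpha,\varepsilon)$ such that the following hold for every $n\ge3$ and every $G$. The competitors $S$ and $L$ observe estimates of variance $1+\varepsilon$, are honest at that variance, and may be designed with knowledge of $G$.*

*(a) For every such rule $S$ and every $k\ge1$,*
$$\Pr\bigl(|\hat S|>k(\log n)^C\bigr)\le\frac{\Pr(|S|>k)}{1-\alpha}+\frac C{\log n}.$$

*(b) For every such bound $L$ and every $\theta\in\mathbb R$,*
$$\Pr\bigl(\hat L\le\theta-C\sqrt{\log\log n}\bigr)\le\frac{\Pr(L\le\theta)}{1-\alpha}+\frac C{\log n}.$$

The factor $1/(1-\alpha)$ accounts for competitors that return the empty set with probability $\alpha$. For comparison with (b), a Bonferroni bound subtracts about $\sqrt{2\log n}$ from the largest estimate.

If the uncertainty after $t$ epochs is proportional to $t^{-a}$, our extra precision costs a factor $(1+\varepsilon)^{1/(2a)}$ in training. When the latest estimate is a sufficient statistic, the competitors include all honest multi-round schemes that stop by the given precision, since their survivors can be simulated from those estimates.

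The main difficulty is that (3.1) tolerates discrepancies of order $\sqrt{\log n}$ standard errors, while a tailored test can exploit a single standard error. The next result closes this gap.

**Proposition 2** (Amplification). *For every sufficiently large constant $K$, depending on $\alpha$ and $\varepsilon$, the following holds for large $n$ with $s=Kr$. Let $0<b_0\le2\sqrt\ell$, and let $G$ be supported on $(-\infty,b_0]$. Suppose that*
$$n\int_{\mu\le-s}\bar\Phi\Bigl(\frac{b_0-3r-\mu}{\sqrt u}\Bigr)dG(\mu)\ge\ell^{-2}, \tag{3.3}$$
*and that some probability measure $H$ on $(-\infty,-s]$ satisfies*
$$\bigl|\sqrt{\Lambda_G(I)}-\sqrt{\Lambda_H(I)}\bigr|\le2t_n\quad\text{for all intervals }I. \tag{3.4}$$
*Then some probability measure $G'$ on $(-\infty,0]$ satisfies*
$$\mathrm{TV}\bigl((G*\phi_v)^{\otimes n},(G'*\phi_v)^{\otimes n}\bigr)\le2/\ell. \tag{3.5}$$

Conditions (3.3) and (3.4) arise when the leader bound and the count bound both fail. The conclusion says that, with slightly more noise, no test can show that any score exceeds zero.

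## 4 Comparison on Two-Level Search Spaces

Let $\beta>0$ be a small absolute constant. For each integer $a\in[\beta\sqrt\ell,2\beta\sqrt\ell]$, define
$$G_a=(1-w_a)\delta_0+w_a\delta_a,\qquad w_a=Tn^{-1/2}e^{-a^2/2},\qquad T^2=\tfrac14\log\ell .$$
These search spaces contain many good candidates, but the leader is unlikely to be one of them.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold as $n\to\infty$.*

*(a) At variance $1$, for each $a$, some honest rule keeps at most $n^{1-c}$ candidates under $G_a$ with probability $1-o(1)$.*

*(b) At variance $1$, every honest rule keeps more than $n/\log n$ candidates with probability at least $1-\alpha-o(1)$ under some $G_a$.*

*(c) Multiply the scores in $G_a$ by $\sqrt{1+\varepsilon}$, and keep variance $1$. Then $|\hat S|\le n^{1-c+o(1)}$ with probability $1-o(1)$. Gupta's rule, and rule (3.2) with $L_1$ alone, both keep at least $(1-\alpha-o(1))n$ candidates in expectation.*

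Parts (a) and (b) show that Theorem 2(a) fails by a polynomial factor at $\varepsilon=0$. Part (c) shows that the count bound yields a polynomial gain over these two leader-based rules.

## 5 Conclusion

One confidence curve can be honest on every instance and nearly as selective as the best honest rule for every search space. A small relative increase in training substitutes for complete knowledge of the distribution of converged losses.

The result has several limits. It assumes independent Gaussian errors with a common known variance. It optimizes one discarding decision, not the total cost of a multi-round run. Honesty holds for every fixed pool, but optimality is proved for randomly sampled pools. The exponent $C$ is not optimized, so the efficiency guarantee concerns large pools.

## A Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $I$ maximize $X_i+Z_i$, with $Z_i$ independent standard normals. The curve assigns to a top set the conditional probability, given $X$, that it contains $I$.

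The maximum over $i\ge2$ is $(2+o_P(1))\sqrt\ell$, so $I\ne1$ with probability tending to one. For $i\ge2$, the differences $X_i-Z_i$ are independent of the sums. Hence $X_I=(1+o_P(1))\sqrt\ell$. The top set $\{i:X_i>0.95\sqrt\ell\}$ therefore has curve value tending to one in probability. It excludes candidate 1 with probability tending to one. ∎

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent with continuous distributions, and put $\Lambda(I)=\sum_i\Pr(X_i\in I)$. With probability at least $1-\alpha/(4n)$, every interval satisfies $|\sqrt{N(I)}-\sqrt{\Lambda(I)}|\le t_n$.*

*Proof.* The Chernoff bound and the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ give
$$\Pr\bigl(|\sqrt{N(I)}-\sqrt{\Lambda(I)}|>t\bigr)\le2e^{-t^2}.$$
Partition the line into $n$ intervals of $\Lambda$-mass one. Apply the bound with $t=t_n-\sqrt2$ to the at most $n^2$ unions of consecutive cells. Any interval lies between two such unions, the inner one possibly empty, whose masses differ from its own by at most $2$. ∎

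*Proof of Theorem 1.* Fix $\mu$. By Lemma 1, its empirical distribution fits with probability at least $1-\alpha/4$, and then $L_2\le\max_i\mu_i$. Since $V$ is independent of $J$, we have $L_1\le\mu_J$ with probability $1-\alpha/4$. Finally, a given best candidate $i$ has $X_i>\mu_i-z_{\alpha/2}$ with probability $1-\alpha/2$. A union bound proves both claims. ∎

## B Proof of Proposition 2

Put $\Gamma=nG$ and $f=G*\phi_v$. In this appendix, positive constants $c,C$ may change between occurrences. They depend on $\alpha$ and $\varepsilon$, but **not on $K$**. We choose $K$ large and then $n$ large, so that in particular $s\le\sqrt\ell$. The factor $e^{-cs^2}=\ell^{-cK^2}$ can then absorb any $\ell^C$.

An entire function is called *real* if it is real on $\mathbb R$.

### B.1 Three Lemmas

Call a measurable $h:\mathbb R\to[-1,1]$ a *certificate* if $q=h*\phi_v$ and $m=h^2*\phi_v$ satisfy
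$$q\le0\text{ on }(-\infty,0],\qquad\int q\,d\Gamma=\ell^{-2},\qquad\int m\,d\Gamma\le1. \tag{B.1}$$

**Lemma 2** (Duality). *If there is no certificate, then (3.5) holds for some $G'$ on $(-\infty,0]$.*

*Proof.* The set $\mathcal H=\{h:|h|\le\frac12,\ n\int h^2f\le\frac14\}$ is convex and weak-* compact in $L^\infty$. For $G'$ on $(-\infty,0]$, write $f'=G'*\phi_v$.

If some $h\in\mathcal H$ had $n\int h(f-f')\ge\ell^{-2}$ for all $G'$, then $h-\int hf+\ell^{-2}/n$ would be a certificate. Here we use $|\int hf|\le1/(2\sqrt n)$. Thus
$$\sup_{h\in\mathcal H}\inf_{G'}\,n\int h(f-f')\le\ell^{-2}.$$
Sion's theorem [16] allows the supremum and infimum to be exchanged for a separately continuous, separately affine function on two convex sets, one of them compact. So one $G'$ satisfies $n\int h(f-f')\le2\ell^{-2}$ for all $h\in\mathcal H$.

Let $\Delta=n\int(f-f')^2/(f+f')$. The function
$$h=\frac{f-f'}{2\max(1,\sqrt\Delta)\,(f+f')}$$
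belongs to $\mathcal H$. It gives $\min(\Delta,\sqrt\Delta)\le4\ell^{-2}$, so $\Delta\le4\ell^{-2}$. The squared total variation in (3.5) is at most $n\int(\sqrt f-\sqrt{f'})^2\le\Delta$. ∎

**Lemma 3** (Counts control analytic tests). *Assume (3.4), and fix $\lambda\in(0,1)$ and $\kappa>0$. Let $Q$ be real entire and nonpositive on $(-\infty,-s]$. Suppose that, for some $b\in\mathbb R$, $B>0$ and measurable $F$,*
$$|Q(\mu+z)|^2\le F(\mu)e^{\lambda|z|^2},\qquad F(\mu)\le B^2e^{-\kappa(\mu-b)^2/4}$$
*for all $\mu\in\mathbb R$ and $z\in\mathbb C$. Then*
$$\int Q\,d\Gamma\le\ell^C\Bigl(B+\Bigl(\int F\,d\Gamma\Bigr)^{1/2}\Bigr),$$
*where $C$ may also depend on $\lambda$ and $\kappa$.*

*Proof.* Define $g(x)=\mathbb E\,Q(x+iY)$, with $Y$ standard normal. Then $g$ is real entire, and $|g(x+z)|\le C\sqrt{F(x)}$ for real $x$ and $|z|\le2$.

Write $Q(\mu+z)=\sum_jQ_jz^j$. Cauchy's estimate gives $Q_j^2\le F(\mu)(e\lambda/j)^j$ for $j\ge1$. Hence $\sum_j|Q_j||z|^j=O(e^{\lambda'|z|^2/2})$ for any $\lambda'\in(\lambda,1)$, and we may integrate termwise. This gives $g(\mu+x)=\sum_jQ_j\mathrm{He}_j(x)$, where $\mathrm{He}_j(x)=\mathbb E(x+iY)^j$ is the Hermite polynomial. By orthogonality,
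$$(g*\phi_1)(\mu)=Q(\mu),\qquad(g^2*\phi_1)(\mu)=\sum_jj!\,Q_j^2\le CF(\mu).$$
Since $Q\le0$ on the support of $H$,
$$\int Q\,d\Gamma\le\int g\,d(\Lambda_G-\Lambda_H).$$

Cover $[b-\ell,b+\ell]$ by $O(\ell)$ disjoint unit intervals. On each, replace $g$ by its Taylor polynomial of degree $\lceil\ell\rceil$ at the midpoint. Elsewhere replace it by zero. The result $\bar g$ satisfies $\|g-\bar g\|_\infty\le CB/n$. Both measures have mass $n$, so the replacement costs at most $CB$. Also
$$\|\bar g\|_\infty\le CB,\qquad E:=\int\bar g^2d\Lambda_G\le C\Bigl(B^2+\int F\,d\Gamma\Bigr).$$

By (3.4), each interval satisfies $|\Lambda_G(I)-\Lambda_H(I)|\le4t_n\sqrt{\Lambda_G(I)}+4t_n^2$. For $y>0$, each set $A_y=\{\pm\bar g>y\}$ is a union of $O(\ell^2)$ disjoint intervals. Therefore
$$|\Lambda_G(A_y)-\Lambda_H(A_y)|\le C\ell^3\bigl(1+\sqrt{\Lambda_G(A_y)}\bigr)\le C\ell^3\bigl(1+\min(\sqrt n,\sqrt E/y)\bigr).$$
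Integrate over $0<y<CB$, splitting at $B/\sqrt n$. The result is at most $C\ell^4(B+\sqrt E)$. ∎

**Lemma 4** (Removing sign changes). *Let $p\not\equiv0$ be real entire, with no sign change on $(-\infty,0)$. Put $\Pi(z)=(|z|+b_0+2)^2$. There is a real entire $\tilde p$ such that:*

1. *$\tilde p\ge|p|$ on $(-\infty,b_0]$;*
2. *$\tilde p\le\Pi|p|$ on $(-\infty,-1]$;*
3. *$|\tilde p(z)|\le C\,\Pi(z)\max_{|w-z|=1}|p(w)|$ for all $z\in\mathbb C$.*

*Proof.* We use the classical device of a rational function with interlacing zeros and poles. Let $x_1<x_2<\cdots$ be the finitely many zeros of odd multiplicity of $p$ in $[0,b_0]$. Set
$$\rho(z)=\prod_j(z-x_j)^{(-1)^j},\qquad\tilde p=\pm\tfrac12\,p\,(\rho+1/\rho).$$
The zeros of $p$ cancel all the poles. On $(-\infty,b_0]$, the factors $p$ and $\rho+1/\rho$ change sign at the same points, and $|\rho+1/\rho|\ge2$. One choice of sign therefore gives (1).

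For $z\notin[0,b_0]$, let $d(z)=\min(1,\operatorname{dist}(z,[0,b_0]))$. The numbers $\log|z-x_j|$ first decrease and then increase. They lie in $[\log d(z),\log(|z|+b_0+1)]$, an interval containing zero. An alternating sum of a monotone sequence in such an interval has absolute value at most the length of the interval. Hence
$$|\rho(z)|^{\pm1}\le\bigl((|z|+b_0+1)/d(z)\bigr)^2,$$
which gives (2).

For (3), bound the subharmonic function $\log|\tilde p|$ at $z$ by its average over the unit circle around $z$. The average of $\log(1/d(w))\le\log^+(1/|\operatorname{Im}w|)$ over any unit circle is bounded by an absolute constant. ∎

### B.2 No Certificate Exists

By Lemma 2, it suffices to derive a contradiction from a certificate $h$. Its transform $q$ is real entire. With $\xi\sim\mathcal N(0,v)$,
$$q(\mu+z)=\mathbb E\bigl[h(\mu+\xi)e^{z\xi/v-z^2/(2v)}\bigr].$$
Cauchy–Schwarz gives
$$|q(\mu+z)|^2\le m(\mu)e^{|z|^2/v}. \tag{B.2}$$
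Define
$$W(\mu)=\sup_{z\in\mathbb C}|q(\mu+z)|^2e^{-|z|^2/u},\qquad D=\int_{(0,b_0]}|q|\,d\Gamma .$$
Then $W\le m\le1$. By (B.1), $D\ge\ell^{-2}$ and $\int_{\mu\le0}|q|\,d\Gamma\le D$.

**Step 1: The certificate is small near $[0,b_0]$.** We claim that, for some $c_0\in(0,\frac12]$ independent of $K$,
$$m(x)\le e^{-c_0s^2}\qquad\text{for }x\in[-c_0s,\ b_0+c_0s]. \tag{B.3}$$

Choose $\delta\in(0,1)$ with $(1-\delta)^2/u>(1+\delta)^2/v$. Take $\mu\le-s$, and put $d=b_0-\mu\ge s$. For $x\in[-\delta s,b_0+\delta s]$, we have $|x-\mu|\le(1+\delta)d$. For $K\ge3/\delta$, we also have $d-3r\ge(1-\delta)d$. Thus
$$\phi_v(x-\mu)\ge c\,e^{cs^2}\,\bar\Phi\bigl((d-3r)/\sqrt u\bigr).$$
By (3.3), after decreasing $c$, we get $nf(x)\ge e^{cs^2}$ throughout this interval. Since $n\int h^2f\le1$, the integral of $h^2$ over the interval is at most $e^{-cs^2}$. For $x\in[-\delta s/2,b_0+\delta s/2]$, it follows that
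$$m(x)\le e^{-cs^2}+2e^{-\delta^2s^2/(8v)}.$$
This proves (B.3).

**Step 2: An inequality for modifications of $q$.** Fix $\kappa>0$ with $\lambda:=1/u+4\kappa<1$, and let
$$V_b=\int W(\mu)e^{-\kappa(\mu-b)^2/2}\,d\Gamma(\mu)\le1 .$$
Suppose that $p\not\equiv0$ is real entire and has no sign change on $(-\infty,0)$. Suppose also that, for a constant $C_1$ independent of $K$,
$$|p|\le|q|\text{ on }(-\infty,-s],\qquad|p(z)|\le\max_{|w-z|\le C_1r}|q(w)|\text{ on }\mathbb C. \tag{B.4}$$
We claim that every $b\in[-c_0s/2,\ b_0+c_0s/2]$ satisfies
$$\int_{|\mu-b|\le1}|p|\,d\Gamma\le\ell^C\bigl(e^{-cs^2}(1+D)+\sqrt{V_b}\bigr), \tag{B.5}$$
where $C$ may depend on $C_1$.

Take $\tilde p$ from Lemma 4, and set
$$Q(z)=(z+s)\,\tilde p(z)\,e^{-\kappa(z-b)^2}.$$
On $[-s,b_0]$ we have $Q\ge0$, and $Q\ge|p|$ wherever also $|\mu-b|\le1$. On $(-\infty,-s]$ we have $|\mu-b|\ge s/2$, so
$$0\ge Q\ge-\ell^Ce^{-cs^2}|q|.$$
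Consequently,
$$\int Q\,d\Gamma\ge\int_{|\mu-b|\le1}|p|\,d\Gamma-\ell^Ce^{-cs^2}D. \tag{B.6}$$

To bound $Q(\mu+z)$, combine Lemma 4(3) with the following three estimates:
$$
\begin{aligned}
\max_{|w-\mu-z|=1}|p(w)|^2&\le W(\mu)e^{(|z|+C_1r+1)^2/u}\le\ell^CW(\mu)e^{(1/u+\kappa)|z|^2},\\
\bigl|e^{-\kappa(\mu+z-b)^2}\bigr|^2&\le e^{-\kappa(\mu-b)^2+2\kappa|z|^2},\\
|\mu+z+s|^2\,\Pi(\mu+z)^2&\le\ell^Ce^{\kappa(\mu-b)^2/2+\kappa|z|^2}.
\end{aligned}
$$
They give $|Q(\mu+z)|^2\le F(\mu)e^{\lambda|z|^2}$, with
$$F(\mu)=\ell^CW(\mu)e^{-\kappa(\mu-b)^2/2}.$$

For every $\mu$, either (B.3) applies or $|\mu-b|\ge c_0s/2$. In both cases, $W(\mu)e^{-\kappa(\mu-b)^2/4}\le e^{-cs^2}$. Lemma 3 therefore applies with $B=\ell^Ce^{-cs^2}$. Together with (B.6), it proves (B.5).

**Step 3: Some nearby interval carries a large mass.** Choose $b\in[0,b_0]$ with $\int_{|\mu-b|\le1}|q|\,d\Gamma\ge D/\ell$, and apply (B.5) to $p=q$. Since $D\ge\ell^{-2}$, the term containing $e^{-cs^2}$ can be absorbed when $K$ is large. We obtain
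$$\ell^{-2}\le D\le\ell^C\sqrt{V_b}\le\ell^C. \tag{B.7}$$

In particular, $V_b\ge\ell^{-C}$. As $\int W\,d\Gamma\le1$, at least half of $V_b$ comes from $|\mu-b|\le Cr$. So there is a unit interval $I$, with midpoint $b'$, such that
$$|b'-b|\le Cr,\qquad\int_IW\,d\Gamma\ge\ell^{-C}.$$
For large $K$, the point $b'$ is admissible in Step 2, and (B.3) holds on $I$. Since $W\le m$,
$$\Gamma(I)\ge\ell^{-C}e^{c_0s^2}. \tag{B.8}$$

**Step 4: Deleting zeros makes that mass detectable.** There are $\mu_1,\mu_2\in I$ with
$$m(\mu_1)\le1/\Gamma(I),\qquad W(\mu_2)\ge\ell^{-C}/\Gamma(I).$$
By the definition of $W$ and (B.2), some $z$ satisfies
$$\ell^{-C}e^{|z|^2/u}\le\Gamma(I)\,|q(\mu_2+z)|^2\le e^{(|z|+1)^2/v}.$$
Because $u<v$, this forces $|z|\le Cr$. Put $z_0=\mu_2+z$. We may choose $R=C_2r\ge1$, with $C_2$ independent of $K$, so that $|z_0-b'|\le R$ and
$$|q(z_0)|\ge\ell^{-C}\Gamma(I)^{-1/2},\qquad M:=\max_{|w-b'|\le6R}|q(w)|\le\ell^C\Gamma(I)^{-1/2}.$$

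List the zeros $\zeta_j$ of $q$ in $|w-b'|<2R$, with multiplicity, and define
$$p(w)=q(w)\prod_j\frac{4R}{w-\zeta_j}.$$
This function is real entire. Its remaining zeros on $(-\infty,0)$ have even multiplicity, so it has no sign change there.

For $|w-b'|\ge6R$ we have $|p|\le|q|$. Inside that circle, $|p|\le M$ by the maximum principle. Thus (B.4) holds with $C_1=12C_2$, once $K$ is large.

In the disc $|w-b'|<2R$, the function $p$ has no zeros and $|p|\ge|q|$. Hence $\log(M/|p|)$ is nonnegative and harmonic there. Harnack's inequality gives, for $|w-b'|\le R$,
$$\log\frac M{|p(w)|}\le9\log\frac M{|p(z_0)|}\le C\log\ell .$$
So $|p|\ge\ell^{-C}\Gamma(I)^{-1/2}$ on $I$. Applying (B.5) at $b'$ and using (B.7), we obtain
$$\ell^{-C}\Gamma(I)^{1/2}\le\int_I|p|\,d\Gamma\le\ell^C.$$
Thus $\Gamma(I)\le\ell^C$. But (B.8) says $\Gamma(I)\ge\ell^{c_0K^2-C}$, a contradiction for large $K$. ∎

## C Proof of Theorem 2

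Fix $K\ge3$ large enough for Proposition 2 and for the estimates below. Constants may now depend on $K$. We may assume that $n$ is large, since otherwise the term $C/\log n$ makes the theorem trivial.

**Lemma 5.** *Suppose that $\Pr(\hat L\le-2s)>2/\ell$. Then there is $b_0\ge0$ such that the event $A=\{\max_i\mu_i\le b_0\}$ satisfies*
$$\Pr(A)\ge\Pr(\hat L\le-2s)-1/\ell>1/\ell .$$
*Moreover, (3.5) holds for $G_0=G(\,\cdot\mid\mu\le b_0)$ and some $G'$ on $(-\infty,0]$.*

*Proof.* Let $b_0$ be the least nonnegative number for which the left side of (3.3) is at most $\ell^{-2}$. Since $u\le3/2$, we have $b_0\le2\sqrt\ell$. If $b_0>0$, equality holds by continuity.

Each of the following events has probability at most $\ell^{-2}$:

- some candidate with $\mu_i\le-s$ has $U_i\ge b_0-3r$;
- the best candidate of lowest index has $U_i\le\mu_i-3r$;
- $L_1\le\mu_J-s$.

If none occurs and $A$ fails, then $\mu_J>-s$ and $L_1>-2s$. Hence
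$$\Pr(A,\ L_2\le-2s)\ge\Pr(\hat L\le-2s)-3\ell^{-2}>1/\ell .$$
This proves the first claim.

Given $A$, the scores are i.i.d. from $G_0$, which fits with conditional probability at least $1-1/n$ by Lemma 1. So for some data set, both $G_0$ and a measure on $(-\infty,-s]$ fit. This gives (3.4) for $G_0$.

If $b_0=0$, take $G'=G_0$. Otherwise (3.3) holds for $G_0$, since conditioning only increases mass below $-s$, and Proposition 2 applies. ∎

Our procedures commute with translations, and translations preserve honesty. We may therefore translate $G$ and the competitor freely.

**Part (b).** Translate so that $\theta=0$. If $\Pr(\hat L\le-2s)\le2/\ell$, there is nothing to prove. Otherwise apply Lemma 5. Under $G'$, honesty gives $\Pr(L\le0)\ge1-\alpha$. By (3.5),
$$\Pr(L\le0\mid A)\ge1-\alpha-2/\ell .$$
The lower bound on $\Pr(A)$ now proves (b).

**Part (a).** Put
$$\pi(\mu)=\bar\Phi(-3s-\mu),\qquad M_*=\sup_{d\ge0}\bar\Phi(d-3s)\,e^{(d+s)^2/(2v)},\qquad k'=2kM_*\ell^2 .$$
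Since $v>1$, we have $1\le M_*\le e^{Cs^2}\le\ell^{C'}$. It suffices to bound $\Pr(|\hat S|>2k')$, and we may assume $k'<n$. Translate so that $n\int\pi\,dG=k'$.

If $\hat L>-2s$, then $\hat S\subseteq\{i:X_i>-3s\}$. The size of this set is binomial with mean $k'$. Chebyshev's inequality gives
$$\Pr(|\hat S|>2k')\le\Pr(\hat L\le-2s)+\ell^{-2}. \tag{C.1}$$
Again we may assume that Lemma 5 applies. From $\Pr(A)>1/\ell$ we get $nG((b_0,\infty))\le\log\ell$, so
$$k_0:=n\int\pi\,dG_0\ge k'-\log\ell\ge kM_*\ell^2 .$$

We now plant a best candidate. Fix $i$, draw $\mu$ from the probability measure $n\pi\,dG_0/k_0$, and give candidate $i$ the score $\mu_+=\max(\mu,0)$. Draw the other scores independently from $G'$. By honesty, $S$ keeps $i$ with probability at least $1-\alpha$.

Drawing the other scores from $G_0$ instead lowers this probability by at most $2/\ell$. Restricting to $|X_i-\mu_+|\le s$ lowers it by at most $1/\ell$. The remaining subprobability density of $X_i$ is
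$$g(x)=\frac n{k_0}\int\pi(\mu)\,\phi_v(x-\mu_+)\,\mathbf 1\{|x-\mu_+|\le s\}\,dG_0(\mu).$$
By the definition of $M_*$, the integrand is at most $M_*\phi_v(x-\mu)$. Thus $\omega=g/(G_0*\phi_v)$ satisfies $0\le\omega\le n/(k\ell^2)$. Averaging over $i$ yields
$$1-\alpha-\frac3\ell\le\mathbb E\Bigl[\frac1n\sum_{i\in S}\omega(X_i)\Bigm|A\Bigr].$$

When $|S|\le k$, the quantity in brackets is at most $\ell^{-2}$. Otherwise it is at most $n^{-1}\sum_{i=1}^n\omega(X_i)$, which has conditional mean at most $1$ and conditional variance at most $\ell^{-2}$. Therefore
$$\Pr(|S|>k\mid A)\ge1-\alpha-5/\ell .$$
It follows that $(1-\alpha)\Pr(A)\le\Pr(|S|>k)+5/\ell$. Combining this with Lemma 5 and (C.1) proves (a). ∎

## D Proof of Theorem 3

**Part (a).** Let
$$q(\mu)=(e^{a\mu/3}-1)^2\,(e^{a\mu/3}-e^{a^2/6}).$$
Then $q\le0$ on $(-\infty,a/2]$, $q(0)=0$, and $q(a)\sim e^{a^2}$. Expand $q$ and replace each $e^{t\mu}$ by $e^{tx-t^2/2}$. This gives a function $h$ with $h*\phi_1=q$.

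In $L^2(\phi_1)$, the leading term of $h$ has norm $e^{a^2/2}$, and the other terms have norm $O(e^{7a^2/18})$. Also $(h^2*\phi_1)(a)\le e^{O(a^2)}$. Since $h$ is a cubic in $e^{ax/3}$ with leading coefficient $e^{-a^2/2}$, we have $\inf h\ge-e^{O(a^2)}$.

For small $\beta$, the variables $Y_i=w_ah(X_i)$ therefore satisfy $Y_i\ge-o(1)$ deterministically. Under $G_a$,
$$n\mathbb EY_i\sim T^2,\qquad n\mathbb EY_i^2\sim T^2 .$$

Consider the following rule. If $\prod_i(1+Y_i)\ge1/\alpha$, keep $\{i:X_i\ge a/2-z_\alpha\}$. Otherwise keep everything. When $\max_i\mu_i\le a/2$, the product is nonnegative with mean at most one, so Markov's inequality gives honesty. When $\max_i\mu_i>a/2$, the cutoff gives honesty.

For $y\ge-o(1)$, we have $\log(1+y)\ge y-0.6y^2$ and $|\log(1+y)|\le2|y|$. Under $G_a$, the logarithm of the product thus has mean at least $0.3T^2$ and variance $O(T^2)$. So the cutoff is used with probability tending to one.

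The expected number of estimates above the cutoff is at most
$$nw_a+n\bar\Phi(a/2-z_\alpha)\le n^{1-\beta^2/9}.$$
Markov's inequality proves (a) with $c=\beta^2/10$.

**Part (b).** Let $P_0$ be the law of the estimates when all scores are zero. Let $\bar P$ be the average of their laws under the $G_a$. For independent uniform indices $a,a'$,
$$
\begin{aligned}
1+\chi^2(\bar P\|P_0)&=\mathbb E\bigl(1+w_aw_{a'}(e^{aa'}-1)\bigr)^n\\
&\le\mathbb E\exp\bigl(T^2e^{-(a-a')^2/2}\bigr)\\
&\le1+e^{T^2}\,\mathbb E\,e^{-(a-a')^2/2}=1+O(\ell^{-1/4}).
\end{aligned}
$$
Under $P_0$, honesty gives $\mathbb E|S|\ge(1-\alpha)n$, and so $P_0(|S|>n/\ell)\ge1-\alpha-1/\ell$. The same bound holds up to $o(1)$ under $\bar P$, and hence under some $G_a$.

**Part (c).** The claim about $\hat S$ follows by rescaling (a) and applying Theorem 2(a).

For the other two rules, couple the pool with an all-zero pool by using the same errors. With probability tending to one, the largest standardized error exceeds $\sqrt{1.9\ell}$, for both $X$ and $U$. The expected number of good candidates that reach this standardized level is at most
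$$nw_a\,\bar\Phi\bigl(\sqrt{1.9\ell}-a\sqrt v\bigr)=o(1)$$
when $\beta$ is small.

So, with probability tending to one, each rule has the same leader and cutoff in both pools. It then keeps every candidate that it keeps in the all-zero pool. There, honesty forces an expected size of at least $(1-\alpha)n$. ∎
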